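\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\wh{\widehat}\def\wt{\widetilde}\def\eps{\varepsilon}
\def\bP{\mathbb P}\def\bQ{\mathbb Q}\def\bE{\mathbb E}\def\bR{\mathbb R}
\def\cH{\mathscr H}\def\cX{\mathscr X}\def\cY{\mathscr Y}
\def\cC{\mathcal C}\def\cU{\mathcal U}
\def\err{\operatorname{err}}\def\var{\operatorname{Var}}

\begin{document}
\title{Optimal model-free estimation of the roughness exponent of stochastic volatility from discrete price observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
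\maketitle

\begin{abstract}
We determine how accurately the roughness exponent $R$ of volatility can be estimated from $N$ prices when no model for the volatility is given. We assume only that its trajectory is positive and H\"older continuous and that its critical power sums, computed from the integrated variance, converge geometrically. In the absence of leverage, the minimax rate is $(N\log N)^{-b/(1+2R+2bR)}$, where $b<1/2$ quantifies these assumptions. The only exceptions are $R=1/2,1/4,1/6,\dots$, where the rate is $N^{-b/(1+R+2bR)}$. One confidence interval attains both rates. As $b\uparrow1/2$, the exponent tends to $1/(6R+2)$, and only at the exceptional values to the exponent $1/(4R+2)$ known from fractional models. We also settle the optimality of the sampling condition of Han and Schied, which requires $2^{2Rn}$ returns in each interval of length $2^{-n}$. Its exponent cannot be lowered by any method unless $R$ is exceptional, and then it can be exactly halved.
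\end{abstract}

\smallskip\noindent
\textbf{MSC2020 subject classifications:} 91G70, 62C20, 62G15, 60G17

\smallskip\noindent
\textbf{Keywords:} Rough volatility, roughness exponent, model-free estimation, minimax rate, realized variance, moment matching

\section{Introduction}

Let the price of an asset follow
\begin{equation}\label{price}
dS_t=\sigma_tS_t\,dB_t,\qquad 0\le t\le1,
\end{equation}
with a Brownian motion $B$ and a continuous volatility $\sigma$. Gatheral et al.~\cite{GJR} found that empirical log volatility scales like a fractional Brownian motion with a small Hurst parameter $H$, and the measurement of this roughness has been debated ever since \cite{CD1,FTW}. Within the fractional model, the statistical problem is well understood. Extending work of Gloter and Hoffmann \cite{GH} and Rosenbaum \cite{Ros}, Chong et al.~\cite{CHLRS} proved that the optimal rate for estimating $H$ from $N$ prices is $N^{-1/(4H+2)}$ when $\sigma$ and $B$ are independent. They remark that the fractional structure may be essential here, and that the rate could be slower for a general H\"older continuous volatility.

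A notion of roughness that needs no model is the roughness exponent $R$ of Han and Schied \cite{HS1}, which is defined through the power variations of a single trajectory. In \cite{HS2,HS3}, these authors estimate $R$ from the integrated variance on a dyadic grid. They show in \cite{HS2} that, at mesh $2^{-n}$, the integrated variance may be replaced with a realized variance built from $m_n$ returns per grid interval, provided that
\begin{equation}\label{HScond}
\lambda:=\lim_{n\uparrow\infty}\frac1n\log_2m_n>2R.
\end{equation}
A similar condition appears in Fukasawa et al.~\cite{FTW}. Han and Schied also prove that their estimator fails for $\lambda<2R$, and they suggest that better proxies might reduce this large demand for data. For a directly observed path, Cont and Das \cite{CD2} recently obtained a logarithmic rate under pathwise assumptions.

These pathwise results all concern particular estimators, and they leave two basic questions open. At what rate can the roughness exponent be learned from prices without a model? And is \eqref{HScond} a limitation of one estimator, or of the data?

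We answer both questions. The answers depend on whether the critical power $1/R$ is an even integer, in which case we call $R$ \emph{exceptional}. Our main result, Theorem~\ref{rate thm}, identifies the minimax rate up to a constant factor:
\begin{equation}\label{rate}
\delta_N(R):=\begin{cases}(N\log N)^{-b/(1+2R+2bR)}&\text{if $R\notin\{1/2,1/4,1/6,\dots\}$,}\\[2pt]
N^{-b/(1+R+2bR)}&\text{if $R\in\{1/2,1/4,1/6,\dots\}$.}\end{cases}
\end{equation}
Here $b\in(0,1/2)$ describes the class of trajectories, and it can be taken arbitrarily close to $1/2$ for the paths of a rough fractional Brownian motion. In that limit, the two exponents become $1/(6R+2)$ and $1/(4R+2)$. Giving up the model thus costs a power of $N$, except at the exceptional values. These include the diffusive value $R=1/2$. Theorem~\ref{sampling thm} answers the second question. Over all statistical procedures, the threshold for $\lambda$ is $2R$ if $R$ is not exceptional, and $R$ if it is.

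The special role of even powers was discovered by Lepski et al.~\cite{LNS} for the estimation of $L_r$-norms in Gaussian white noise. Sharp logarithmic factors are due to Cai and Low \cite{CL} and Han et al.~\cite{HJM}, and related testing problems are treated in \cite{Car,KMWB}. From this literature we borrow moment-matching priors and Taylor expansion around an independent pilot estimate. Our problem differs in two ways. First, the power is itself the unknown, and it is identified only through infinitely many dyadic generations. Our least favorable trajectories must therefore obey two different scaling laws in all generations, including those that the prices reveal almost exactly. Second, the noise in squared returns is non-Gaussian, and its variance is as rough and as unknown as the signal. We handle it by splitting each squared return into independent pieces.

As in \cite{CHLRS} and in the necessity theorem of \cite{HS2}, our sharp upper bounds assume that $\sigma$ is independent of $B$. The lower bounds hold a fortiori when leverage is allowed. Section~\ref{main sec} states the results, Section~\ref{est sec} explains the estimator, and Section~\ref{proof sec} contains the proofs.

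\section{Main results}\label{main sec}

We write $x=\sigma^2$ for the spot variance and $y(t)=\int_0^tx(s)\,ds$ for the integrated variance. Following \cite{HS1}, $x$ admits the \emph{roughness exponent} $R$ if
$$\langle x\rangle_n^{(q)}:=\sum_{k=0}^{2^n-1}\big|x((k+1)2^{-n})-x(k2^{-n})\big|^q$$
tends to zero for $q>1/R$ and to infinity for $q<1/R$. If $\sigma>0$, then $\sigma$ and $\log\sigma$ have the same roughness exponent as $x$; see \cite{HS2}. Since spot values are not observable, we work, like \cite{HS2}, with coefficients of the integrated variance. For $0\le k<2^n$, let
$$a_{n,k}:=2^n\Big(y\Big(\frac{2k}{2^{n+1}}\Big)-2y\Big(\frac{2k+1}{2^{n+1}}\Big)+y\Big(\frac{2k+2}{2^{n+1}}\Big)\Big),\qquad V_n(q):=\sum_{k=0}^{2^n-1}|a_{n,k}|^q=\|a_n\|_q^q.$$
Up to normalization, the $a_{n,k}$ are the Faber--Schauder coefficients of $y$. The averages of $x$ over the left and right halves of $I_{n,k}:=[k2^{-n},(k+1)2^{-n}]$ differ from its average over $I_{n,k}$ by $-a_{n,k}$ and $+a_{n,k}$. We write $a_{n,k}(f)$ when $x$ is replaced by another function $f$. The power sums $V_n$ identify the roughness exponent as follows.

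\begin{proposition}\label{rough prop}
If $x$ is H\"older continuous, $R\in(0,1)$, and $n^{-1}\log V_n(1/R)\to0$, then $x$ admits the roughness exponent $R$.
\end{proposition}

\begin{definition}
Fix $\kappa\in(0,1)$, $\beta\in(0,1/2]$, and $L\ge1$, and put $b:=\beta\kappa$. For $R\in(0,1)$, let $\cH(R)$ be the set of all $x:[0,1]\to[1/L,L]$ with $|x(t)-x(s)|\le L|t-s|^{\kappa R}$ for all $s,t$. Let $\cX(R)$ consist of those $x\in\cH(R)$ for which there is $V\in[1/L,L]$ with
\begin{equation}\label{class}
|V_j(1/R)-V|\le L2^{-\beta j}\qquad\text{for all $j\ge0$.}
\end{equation}
\end{definition}

Every $x\in\cX(R)$ has the roughness exponent $R$. No scaling is required for powers other than $1/R$. So $\cX(R)$ contains intermittent trajectories, for which the quadratic estimator of \cite{HS2} can be inconsistent; see Example~\ref{example}. It also contains the trajectories of the rough fractional stochastic volatility model.

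\begin{proposition}\label{fbm prop}
Let $X$ be the sum of a fractional Brownian motion $W^H$ with $H\le1/2$ and a process with Lipschitz paths. Let $g\in C^2(\bR)$ be positive with nonvanishing derivative, and let $\kappa<1$ and $\beta<H$. Then, almost surely, $g(X)\in\cX(H)$ for some finite $L$. On the event that $g$ is affine on the range of $X$, this holds for every $\beta<1/2$.
\end{proposition}

Throughout, $N=2^J$ and the data are $S_0,S_{1/N},\dots,S_1$. We denote by $\bP_x$ the law of \eqref{price} for the deterministic volatility $\sigma=\sqrt x$. If $\sigma$ is random and independent of $B$, then $\bP_x$ is the conditional law given $\sigma^2=x$. For two sets of trajectories, let
$$\err_N(\mathscr A,\mathscr B):=\inf_\phi\Big(\sup_{x\in\mathscr A}\bE_x[\phi]+\sup_{x\in\mathscr B}\bE_x[1-\phi]\Big),$$
where the infimum runs over all tests $\phi$ based on the data. Guessing achieves the value one.

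\subsection{The optimal rate of convergence}

\begin{theorem}\label{rate thm}
Let $\eps\in(0,1)$, and let $\delta_N(R)$ be as in \eqref{rate}.
\begin{enumerate}[\rm(a)]
\item For every $Q\ge2$, there are a constant $C$ and intervals $\cC_N$, computed from the data, such that for all sufficiently large $N$,
$$\bP_x\big[R\in\cC_N\text{ and }|\cC_N|\le C\delta_N(R)\big]\ge1-\eps\qquad\text{for all $R\in[1/Q,1)$ and $x\in\cX(R)$.}$$
\item For every $R\in(0,1)$, there are $L_0$ and $c>0$ such that for $L\ge L_0$ and all sufficiently large $N$,
$$\err_N\big(\cX(R),\cX(R-c\delta_N(R))\big)\ge1-\eps.$$
\end{enumerate}
\end{theorem}

By (a), the midpoint of $\cC_N$ estimates $R$ at the rate $\delta_N(R)$. By (b), no estimator does better on both of the classes appearing there. Moreover, any interval with coverage $1-\eps$ on both classes has length at least $c\delta_N(R)$ with probability at least $1-4\eps$, for some $x\in\cX(R)$. To see this, apply (b) to the test that checks whether the interval contains $R-c\delta_N(R)$. Note also that the coverage in (a) is uniform in $R$. The faster rate at the exceptional values is therefore not a superefficiency effect.

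The intervals $\cC_N$ depend on $\beta$ and $\kappa$. For point estimation, these parameters need not be known.

\begin{theorem}\label{adapt thm}
Given $L$, $Q\ge2$, and $b_0\in(0,1/2)$, there are a constant $C$ and estimators $\wh R_N$ with the following property. For all $\beta,\kappa$ with $b=\beta\kappa\ge b_0$, all $R\in[1/Q,1)$, and all $x\in\cX(R)$,
$$\limsup_{N\uparrow\infty}\,(N\log N)^{b/(1+2R+2bR)}\,|\wh R_N-R|\le C\qquad\text{$\bP_x$-a.s.}$$
\end{theorem}

The next result gives the meaning of $b$: the optimal rate would be $N^{-b}$ if the integrated variance were observed. The denominators in \eqref{rate} thus measure exactly the cost of observing prices instead.

\begin{proposition}\label{IV prop}
The values $y(i/N)$, $0\le i\le N$, determine $R$ up to an error $O(N^{-b})$, uniformly over $R\in[1/Q,1)$ and $x\in\cX(R)$. Conversely, for given $R$ and all large $L$ and $N$, there are trajectories in $\cX(R)$ and $\cX(R-N^{-b})$ for which these values coincide.
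\end{proposition}

\subsection{The optimal sampling condition}

Now we fix a generation $n$ and ask how many prices are needed to measure roughness at that resolution. Let $N=2^nm_n$, where $m_n\ge2$ is a power of two and the limit $\lambda\in[0,\infty)$ in \eqref{HScond} exists. Let $\wt a_{n,k}$ be obtained from $a_{n,k}$ by replacing $y$ with the realized variance of the $N$ log returns. Under \eqref{HScond}, simple substitution works, even with leverage.

\begin{proposition}\label{plug prop}
Let $\sigma$ be continuous and adapted, and suppose that $\sigma^2$ almost surely satisfies the assumptions of Proposition~\ref{rough prop} for a constant $R$. If $\lambda>2R$, then $\sup\{r\in(0,1]:\|\wt a_n\|_{1/r}\le1\}\to R$ almost surely.
\end{proposition}

One resorts to generation $n$ because the coarser generations, which are affected by mean reversion or seasonality, cannot be trusted. This leads to the class
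$$\cY_n(R):=\big\{x\in\cH(R):1/L\le V_j(1/R)\le L\text{ for all }j\ge n\big\},$$
whose members again have the roughness exponent $R$. Two-sided bounds of this kind are also used in \cite{CD2,GN}.

\begin{theorem}\label{sampling thm}
Let $R\in(0,1)$. Put $\lambda^*(R):=R$ if $R$ is exceptional and $\lambda^*(R):=2R$ otherwise.
\begin{enumerate}[\rm(a)]
\item If $\lambda>\lambda^*(R)$, then $\err_N(\cY_n(R),\cY_n(R'))\to0$ for every $R'\ne R$. This is achieved by tests that do not depend on $R'$.
\item If $\lambda<\lambda^*(R)$ and $L$ is large enough, then $\err_N(\cY_n(R),\cY_n(R'))\to1$ for every $R'<R$ that is sufficiently close to $R$.
\end{enumerate}
\end{theorem}

For nonexceptional $R$, no proxy for the integrated variance and no other use of the prices can therefore lower the exponent in \eqref{HScond} on these classes. By Proposition~\ref{plug prop}, leverage does not raise it. On the other hand, the hypothesis $R=1/2$ of diffusive volatility can be tested with $2^{n(1/2+\eta)}$ returns per interval for any $\eta>0$, where \eqref{HScond} asks for more than $2^n$.

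\section{The rationale behind the estimator}\label{est sec}

In the sequel, $p:=1/R$. We will often use that $\|a_j\|_\infty\le L2^{-\kappa j/p}$ for $x\in\cH(R)$ and that
\begin{equation}\label{basic}
V_j(q')\le\|a_j\|_\infty^{q'-q}\,V_j(q)\qquad\text{for $q\le q'$.}
\end{equation}

\subsection{Pathwise comparison of two generations}

The critical power $p$ is the one for which $V_j$ is nearly constant in $j$. So we compare two generations $n'<n$ at a trial power $q$, as Cont and Das \cite{CD1,CD2} do for a directly observed path. Given estimates $\wh V_{n'},\wh V_n$ of $V_{n'}(q),V_n(q)$ and a tolerance $C_1\delta$, we make one of three statements. If $\min\{\wh V_{n'},\wh V_n\}<1/(4L)$, we state that $p<q$. Otherwise, we let $\wh\Delta:=\log(\wh V_n/\wh V_{n'})$ and state that
\begin{equation}\label{rule}
p<q\ \text{ if }\wh\Delta<-C_1\delta,\qquad p>q\ \text{ if }\wh\Delta>C_1\delta,\qquad|p-q|\le2C_1\delta\ \text{ if }|\wh\Delta|\le C_1\delta.
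\end{equation}

\begin{lemma}\label{rule lemma}
For every $C_0$, there are $C_1$ and $\delta_0>0$, depending only on $C_0$ and $L$, such that the statement made is true whenever $x\in\cX(R)$, $q\ge1$, $\delta\le\delta_0$, and
\begin{align}
&2^{-\beta n'}\le C_0\delta\quad\text{and}\quad\|a_n\|_\infty\le2^{-n'/p}/(2eL),\label{cond1}\\
&|\wh V_j-V_j(q)|\le C_0\delta\,(1+V_j(q))\quad\text{for $j\in\{n',n\}$.}\label{cond2}
\end{align}
\end{lemma}

This allows us to locate $p$ by bisection. With $n'\approx\kappa n$, the accuracy is of order $2^{-bn}$. It remains to estimate $V_n(q)$ with this accuracy for $n$ as large as possible.

\subsection{Estimating power sums from prices}

Let $r_i:=\log S_{i/N}-\log S_{(i-1)/N}$ and $v_i:=y(i/N)-y((i-1)/N)$. Under $\bP_x$, the $r_i$ are independent with laws $\mathcal N(-v_i/2,v_i)$. It is convenient to work under the measure $\bQ_x$ for which these laws are $\mathcal N(0,v_i)$. The density $d\bP_x/d\bQ_x=\exp(-\frac12\sum_ir_i-\frac18y(1))$ has second moment $e^{y(1)/4}$. So, for $x\le L$, the Cauchy--Schwarz inequality gives
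\begin{equation}\label{transfer}
\bP_x[A]\le e^{L/8}\,\bQ_x[A]^{1/2}.
\end{equation}

Fix $n<J$ and $K\in\mathbb N$, and put $m:=N2^{-n}$. Let $(U_{i,0},\dots,U_{i,K})$, $1\le i\le N$, be Dirichlet vectors with parameters $(\frac14,\frac1{4K},\dots,\frac1{4K})$, independent of each other and of the data. Under $\bQ_x$, the variable $r_i^2/(2v_i)$ has a gamma distribution with shape $1/2$. Hence the $U_{i,l}r_i^2/(2v_i)$ are independent gamma variables whose shapes are the Dirichlet parameters. This classical fact is used for data thinning in \cite{NDGW}. Let $\epsilon_i$ be $-1$ on the left half and $+1$ on the right half of $I_{n,k}$, and define
$$\wh a^{(0)}_k:=2^{n+1}\sum_i\epsilon_iU_{i,0}r_i^2,\qquad\wh a^{(l)}_k:=2^{n+1}K\sum_i\epsilon_iU_{i,l}r_i^2,\quad1\le l\le K,$$
where the sums extend over the $m$ returns in $I_{n,k}$. These are $K+1$ \emph{independent} unbiased estimates of $a_{n,k}$, however rough $x$ may be. If $q$ is even, we take $K=q$ and
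$$\wh V^{\rm e}_n(q):=\sum_k\prod_{l=1}^q\wh a_k^{(l)}.$$

For general $q$, we first smooth the function $f(u)=|u|^q$. Let $\varphi$ be an even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Put
$$F:=f*\varphi,\qquad\rho:=2L/\sqrt m,\qquad T:=\sqrt K/(3\rho),\qquad F_T(u):=T^{-q}F(Tu),$$
and
\begin{equation}\label{Vhat}
\wh V_n(q):=\sum_k\sum_{l=0}^K\frac{F_T^{(l)}(\wh a_k^{(0)})}{l!}\prod_{i=1}^l\big(\wh a_k^{(i)}-\wh a_k^{(0)}\big).
\end{equation}

\begin{proposition}\label{V prop}
Let $0<x\le L$ and $1\le q\le Q$, and put $\Sigma_n:=m^{-1}V_n(2q-2)+2^nm^{-q}$, where $V_n(0):=2^n$. Under $\bQ_x$, the following hold with $C$ depending only on $L$ and $Q$.
\begin{enumerate}[\rm(a)]
\item If $q$ is even, then $\wh V_n^{\rm e}(q)$ has mean $V_n(q)$ and variance at most $C\Sigma_n$.
\item If $q\le K\le m/32$, then $|\bE\wh V_n(q)-V_n(q)|\le C2^n(Km)^{-q/2}$ and $\var\wh V_n(q)\le Ce^{2K}\Sigma_n$.
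\end{enumerate}
\end{proposition}

Averaging over the Dirichlet vectors preserves the mean and does not increase the variance. We may therefore regard both estimators as functions of the prices alone.

\begin{remark}
If $V_n(2)=2^{n(1-2R)+o(n)}$, as in fractional models, then (a) shows that $\wh V^{\rm e}_n(2)/V_n(2)\to1$ in probability as soon as $\lambda>2R-1/2$. This is the debiasing effect exploited in \cite{CHLRS,GH}. The larger thresholds in Theorem~\ref{sampling thm} arise because, without a model, the quadratic sums need not determine $R$.
\end{remark}

\section{Proofs}\label{proof sec}

The letter $C$ denotes constants that may change from line to line, and $N$ is assumed to be large.

\subsection{Proof of results in Section~\ref{est sec}}

\begin{proof}[Proof of Lemma~\ref{rule lemma}]
Let $\Delta(q):=\log(V_n(q)/V_{n'}(q))$. For small $\delta_0$, \eqref{class} and \eqref{cond1} give $V_j(p)\ge1/(2L)$ for $j\ge n'$ and $|\Delta(p)|\le C\delta$. We next argue as in \cite[Theorem~3.3]{CD2}. By \eqref{cond1}, the number $A:=(2^{-n'}V_{n'}(p))^{1/p}$ is at least $e\|a_n\|_\infty$. For $q\ge p$, Jensen's inequality and \eqref{basic} yield
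$$V_{n'}(q)\ge A^{q-p}V_{n'}(p)\qquad\text{and}\qquad V_n(q)\le(A/e)^{q-p}V_n(p).$$
For $q\le p$, both inequalities are reversed. Hence $\Delta(q)-\Delta(p)$ has the sign of $p-q$, and its modulus is at least $|p-q|$.

If $q\le p$, then $V_j(q)\ge V_j(p)^{q/p}\ge1/(2L)$, so that both estimates are at least $1/(4L)$. This justifies the statement made when one of them is smaller. If both are at least $1/(4L)$, then \eqref{cond2} gives $V_j(q)\ge1/(8L)$ and in turn $|\wh\Delta-(\Delta(q)-\Delta(p))|\le C_1\delta$ for a suitable $C_1$. This justifies \eqref{rule}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{V prop}]
The summands for different $k$ are independent, so we fix $k$ and write $a=a_{n,k}$. Since $2^nv_i\le L/m$, we have $\var\wh a^{(l)}\le K\rho^2$ for $l\ge1$. In (a), the product therefore has mean $a^q$ and variance at most $(a^2+q\rho^2)^q-a^{2q}\le C(\rho^2a^{2q-2}+\rho^{2q})$.

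For (b), we first show that
\begin{equation}\label{F}
|F_T-f|\le CT^{-q}\qquad\text{and}\qquad|F_T^{(l)}(u)|\le CT^{l-q}(1+T|u|)^{(q-l)^+}\quad\text{for all $l\ge0$.}
\end{equation}
By scaling, we may take $T=1$. Let $l_0:=\lceil q\rceil-1$. Then $f^{(l_0)}$ is H\"older continuous on $\bR$ with exponent $q-l_0$ and constant $C$. As $\varphi$ has integral one and vanishing moments, Taylor's formula gives the first bound. For $l\le l_0$, the second follows from $F^{(l)}=f^{(l)}*\varphi$. The function $F^{(l_0+1)}=f^{(l_0)}*\varphi'$ is bounded, because $\int\varphi'=0$. Its Fourier transform is supported in $[-1,1]$, so by Bernstein's inequality all its derivatives obey the same bound.

Next, $Z:=\wh a^{(0)}-a$ has the form $\sum_ic_i(\Gamma_i-\frac14)$, with $m$ independent gamma variables $\Gamma_i$ of shape $1/4$ and $|c_i|\le4L/m$. Since $-\log(1-z)-z\le z^2$ for $|z|\le1/2$, we get $\bE e^{uZ}\le e^{\rho^2u^2}$ for $|u|\le m/(8L)$. Using $|Z|^s\le(s/(eu))^se^{u|Z|}$ with $u=\sqrt s/\rho$ gives
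\begin{equation}\label{Z}
\bE|Z|^s\le2(\rho\sqrt s)^s\qquad\text{for $1\le s\le m/16$.}
\end{equation}

Given $\wh a^{(0)}$, the mean of the inner sum in \eqref{Vhat} is the Taylor polynomial of $F_T$ at $\wh a^{(0)}$, evaluated at $a$. By \eqref{F} and \eqref{Z}, the bias is thus at most
$$CT^{-q}+CT^{K+1-q}\,\frac{\bE|Z|^{K+1}}{(K+1)!}\le CT^{-q}\bigg(1+2\Big(\frac{eT\rho}{\sqrt{K+1}}\Big)^{K+1}\bigg)\le C(Km)^{-q/2}.$$

For the variance, subtract $F_T(a)$ from the term with $l=0$, and let $\Xi:=\rho\sqrt K+|Z|$. Then $1/T\le3\Xi$, and given $\wh a^{(0)}$, the $l^{\rm th}$ product has $L^2$-norm at most $\Xi^l$. By \eqref{F}, the conditional $L^2$-norm of the $l^{\rm th}$ term is therefore at most $C\Xi(|a|+\Xi)^{q-1}$ if $l<q$, and at most $CT^{-q}(T\Xi)^l/l!$ if $l\ge q$. By \eqref{Z}, $\|\Xi\|_{L^{2K}}\le3\rho\sqrt K=K/T$. Summing over $l$ bounds the standard deviation by $Ce^K(\rho|a|^{q-1}+\rho^q)$.
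\end{proof}

\subsection{Proof of the upper bounds}\label{upper sec}

We begin with a bound on $\Sigma_j$. Let $\chi(q):=1-2/q$ for $q<2$ and $\chi(q):=\kappa(1-2/q)$ for $q\ge2$.

\begin{lemma}\label{Sigma lemma}
If $p,q\in[1,Q]$, $x\in\cH(R)$, and $V_j(p)\ge1/(2L)$, then for $j\le n<J$ and $m=N2^{-n}$,
$$\Sigma_j\le C\big(m^{-1}2^{-n\chi(q)}+2^nm^{-q}\big)(1+V_j(q))^2.$$
\end{lemma}

\begin{proof}
The first bracket increases with $n$, so it suffices to show that $V_j(2q-2)\le C2^{-j\chi(q)}(1+V_j(q))^2$. For $q<2$, this is H\"older's inequality. For $q\ge2$, let $A:=L2^{-\kappa j/p}$. Then $V_j(2q-2)\le A^{q-2}V_j(q)$ by \eqref{basic}, which settles the case $p\le q$. If $p>q$, then $1\le2LV_j(p)\le2LA^{p-q}V_j(q)$. Hence $V_j(2q-2)\le2LA^{p-2}V_j(q)^2$, and $A^{p-2}\le C2^{-j\chi(q)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sampling thm} (a)]
Let $q=1/R$. Take $\wh V=\wh V_n^{\rm e}(q)$ if $q$ is even, and otherwise $\wh V=\wh V_n(q)$ with $K=\lceil q\rceil$. In the latter case, the bias $O(2^nm_n^{-q/2})$ vanishes because $\lambda>2R$. In both cases, $2^nm_n^{-q}\to0$ and $m_n^{-1}2^{-n\chi(q)}\to0$. By Lemma~\ref{Sigma lemma} and \eqref{transfer}, $(\wh V-V_n(q))/(1+V_n(q))\to0$ in probability, uniformly on both classes. On $\cY_n(R')$, \eqref{basic} shows that $V_n(q)$ tends uniformly to zero or to infinity. So it suffices to accept $R$ when $1/(2L)\le\wh V\le2L$.
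\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate thm} (a)]
We apply Lemma~\ref{rule lemma} with $\delta=2^{-bn}$ and $n'=\lfloor\kappa n\rfloor-l$, where $l$ is a fixed integer with $2^{l/Q}\ge2eL^2$. Then \eqref{cond1} holds for large $C_0$. We use two choices of $n$.

\emph{The general test at $q\in[1,Q]$.} Let $K=\lceil(\log N)/(16Q)\rceil$, and let $n$ be the largest integer with
\begin{equation}\label{n general}
2^n\le(N\log N)^{1/(1+2(1+b)/q)},\qquad\text{so that}\qquad m\log N\asymp2^{2(1+b)n/q}.
\end{equation}
Then $2^{n+1}\ge N^{1/4}$ and $q\le K\le m/32$. For $j\le n$, the bias of $\wh V_j(q)$ is $O(\delta)$. Since $\kappa\ge2b$,
$$\frac{2(1+b)}q+\chi(q)-2b=\begin{cases}(\kappa-2b)(1-2/q)+2(1-b)/q&\text{if $q\ge2$,}\\1-2b+2b/q&\text{if $q<2$,}\end{cases}$$
is at least $1/Q$. By Lemma~\ref{Sigma lemma}, whenever $j\le n$ and $V_j(p)\ge1/(2L)$,
\begin{equation}\label{var general}
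\var\wh V_j(q)\le C(\log N)^QN^{-1/(8Q)}\,\delta^2(1+V_j(q))^2.
\end{equation}
For large $C_0$, condition \eqref{cond2} thus fails with $\bQ_x$-probability at most $N^{-1/(9Q)}$.

\emph{The even test at an even $q\le Q$.} We use $\wh V^{\rm e}_j(q)$ and the largest $n$ with
\begin{equation}\label{n even}
2^n\le N^{1/(1+(1+2b)/q)},\qquad\text{so that}\qquad m^q\asymp2^{(1+2b)n}.
\end{equation}
Here $(1+2b)/q+\chi(q)-2b=(\kappa-2b)(1-1/q)+(1-\kappa)/q>0$. So the variance is at most $C\delta^2(1+V_j(q))^2$, and \eqref{cond2} fails with arbitrarily small probability if $C_0$ is large.

We first run the finitely many even tests. If one of them makes the third statement in \eqref{rule}, we stop. Otherwise we bisect $[1,Q]$ with the general test, and we stop at the third statement or after $J$ steps. In each case we obtain an interval for $p$. We intersect it with $[1,Q]$ and let $\cC_N$ be its image under the contraction $q\mapsto1/q$.

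As long as all statements are true, the midpoints follow a deterministic sequence that depends only on $p$. By a union bound and \eqref{transfer}, all statements are therefore true with $\bP_x$-probability at least $1-\eps$. On this event, $R\in\cC_N$. If $p$ is even, the even test at $q=p$ must make the third statement, and no other even test can. This gives the exceptional rate. If $p$ is not even, either the length is at most $Q/N$, or we stop at some $q$ for which both the length and $|p-q|$ are $O((N\log N)^{-b/(1+2(1+b)/q)})$. Then $|p-q|\log N\to0$, so $q$ may be replaced by $p$ in the exponent.
\end{proof}

The same bisection, with $n=J-1$ and the exact values $V_j(q)$, proves the first assertion of Proposition~\ref{IV prop}.

\begin{proof}[Proof of Theorem~\ref{adapt thm}]
Let $b\in[b_0,1/2]$ now be a trial value, and suppose that the true parameters satisfy $\beta\kappa\ge b$. We modify the general test so that it depends on them only through $b$. All constants below depend only on $L$, $Q$, and $b_0$. The bound \eqref{var general} used only $\kappa\ge2b$. So, outside an event of probability $N^{-c}$, the inequality in \eqref{cond2} holds for all $j\in[b_0n,n]$. As $m2^{-2n/q}$ exceeds a power of $N$, the moment bound \eqref{BDG} below allows us to assume also that $\|\wt a_n-a_n\|_\infty\le2^{-n/q}$.

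If $\wh V_n(q)<1/(4L)$, we state that $p<q$, and if $\wh V_n(q)>4L$, that $p>q$. Both statements are true, since $V_n$ is decreasing and $V_n(p)\in[1/(2L),2L]$. Otherwise, $V_n(q)\in[1/(8L),8L]$, and \eqref{basic} gives $|p-q|\le C/n$. In this case, let
$$\wh A:=\|\wt a_n\|_\infty+2^{-n/q}\qquad\text{and}\qquad n':=\lfloor-q\log_2\wh A\rfloor-l.$$
Then $\|a_n\|_\infty\le\wh A\le C2^{-\kappa n/q}$, and so $\kappa n-l-C\le n'\le n-l$. Moreover, $2^{-n'/p}\asymp2^{-n'/q}\ge2^{l/Q}\wh A$. Hence \eqref{cond1} holds for suitable constants $l$ and $C_0$, and Lemma~\ref{rule lemma} applies. Bisection yields an interval $\cC_N(b)$ that contains $R$ and has length $O((N\log N)^{-b/(1+2R+2bR)})$.

Now we use Lepski's method \cite{Lep} on the grid $\{b_0+i/J\}\cap[b_0,1/2]$. Let $\wh b$ be the largest grid point for which the $\cC_N(b)$ with $b\le\wh b$ have a common point, and let $\wh R_N$ be such a point. Outside an event whose probability is a negative power of $N$, all intervals with $b\le\beta\kappa$ have the stated properties. Then $\wh R_N\in\cC_N(b)$ for a grid point $b\in(\beta\kappa-1/J,\beta\kappa]$. The result follows from \eqref{transfer} and the Borel--Cantelli lemma along $N=2^J$.
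\end{proof}

\subsection{Proof of the lower bounds}

Our trajectories consist of bumps with disjoint supports. We need a bump that contributes mainly to a single generation.

\begin{lemma}\label{bump lemma}
For $p>1$, there is a Lipschitz function $\psi$, vanishing outside $(0,1)$, with $|\psi|\le2$, $\int\psi=0$, and $a_{0,0}(\psi)=1$, such that $u_l(q):=\|a_l(\psi)\|_q^q$ satisfies $\sum_{l\ge1}u_l(p)\le1/4$. Moreover, for $q\ge1$ and $\tau\in[0,1]$,
\begin{equation}\label{u}
u_l(q)=O(2^{-l(q-1)}),\qquad u_l(p+\tau)\le u_l(p),\qquad\sum_l\big(u_l(p)-u_l(p+\tau)\big)\le C\tau.
\end{equation}
\end{lemma}

\begin{proof}
For $i\ge2$ and $t\in[0,1]$, let $\psi_i(t):=\operatorname{sgn}(t-\frac12)\min\{1,2^i\operatorname{dist}(t,\{0,\frac12,1\})\}$. Then $a_{0,0}(\psi_i)\ge1/2$. For $1\le l\le i$, at most four coefficients of generation $l$ are nonzero, and they are bounded by $2^{l-i}$. For $l>i$, there are $2^{l-i+2}$ nonzero coefficients of modulus $2^{i-l-2}$. Hence $\|a_l(\psi_i)\|_p\le4\cdot2^{-|l-i|(1-1/p)}$ for $l\ge1$. The average $\bar\psi$ of $\psi_2,\dots,\psi_{M+1}$ therefore satisfies $\|a_l(\bar\psi)\|_p\le C/M$ for $l\ge1$ and $\sum_l\|a_l(\bar\psi)\|_p\le C$. So $\sum_{l\ge1}\|a_l(\bar\psi)\|_p^p\le CM^{1-p}$, and we take $\psi=\bar\psi/a_{0,0}(\bar\psi)$ with large $M$. The first bound in \eqref{u} holds because $\psi$ is Lipschitz. The others follow from $0\le z^p-z^{p+\tau}\le\tau z^p|\log z|\le C\tau z^{(1+p)/2}$ for $z\in[0,1]$.
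\end{proof}

Fix this $\psi$ for $p=1/R$. Let $d_j$, $j\ge j_0$, be integers with $\sum_jd_j2^{-j}\le1$. Starting at zero, we place side by side $d_{j_0}$ intervals of length $2^{-j_0}$, then $d_{j_0+1}$ intervals of length $2^{-j_0-1}$, and so on. All of them are dyadic. If $t_{j,k}$ are their left endpoints, we put
\begin{equation}\label{path}
x(t):=1+\sum_{j\ge j_0}\sum_{k=1}^{d_j}\xi_{j,k}\,\psi\big(2^j(t-t_{j,k})\big).
\end{equation}
We call the $\xi_{j,k}$ the \emph{amplitudes} and $\sum_k|\xi_{j,k}|^q$ the \emph{$q$-mass} of generation $j$. These trajectories have the following properties.
\begin{enumerate}[(P1)]
\item If $|\xi_{j,k}|\le M2^{-\gamma j}\le1/4$ with $\gamma\in(0,1)$, then $1/2\le x\le3/2$ and $|x(t)-x(s)|\le CM|t-s|^\gamma$. Indeed, each increment involves at most two bumps.
\item Since $\int\psi=0$, a bump does not affect coarser coefficients. Hence $V_j(q)=\sum_{j'=j_0}^ju_{j-j'}(q)\sum_k|\xi_{j',k}|^q$.
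\item For the same reason, generations $j\ge J$ do not affect the values $y(i/N)$ or the law of the data. A bump of generation $j<J$ with amplitude $\xi$ affects only its own $2^{J-j}$ returns. Their variances are $(1+\xi\omega_i)/N$ for fixed weights $|\omega_i|\le2$.
\item We have $y(1)=1$, so $d\bP_x/d\bQ_x$ does not depend on $x$. If two mixtures of the $\bQ_x$ have total variation distance $d$, then by the Cauchy--Schwarz inequality the corresponding mixtures of the $\bP_x$ have distance at most $2\sqrt d$.
\end{enumerate}

\begin{example}\label{example}
Let $R<1/2$, $d_j=\lceil2^{\kappa j}\rceil$, and $\xi_{j,k}=d_j^{-R}$, with $j_0$ large. By (P1), (P2), and \eqref{u}, $x\in\cX(R)$ for large $L$, while $V_n(2)=O(2^{\kappa(1-2R)n})$. The estimator of \cite{HS2} is $1-n^{-1}\log_2\|\vartheta_n\|_2$ with $\vartheta_{n,k}=2^{n/2+2}(a_{n+1,2k}-a_{n+1,2k+1})$. Its lower limit is thus at least $\kappa R+(1-\kappa)/2>R$.
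\end{example}

The next lemma is the moment-matching bound for our observations. Here $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $d_H^2$ is subadditive over products and that $d_H$ dominates the total variation distance.

\begin{lemma}\label{Hell lemma}
Let $P_\xi$ be the law of at most $m$ independent $\mathcal N(0,1+\xi\omega_i)$ variables, where $|\omega_i|\le2$. Let $t\le1/4$, and let $\pi_0,\pi_1$ be probability measures on $[-t,t]$ that have the same moments of order less than $K$ and give mass at least $1/2$ to zero. Then
$$d_H^2\Big(\int P_\xi\,\pi_0(d\xi),\int P_\xi\,\pi_1(d\xi)\Big)\le2\big(4e(m/K+2)t^2\big)^K.$$
\end{lemma}

\begin{proof}
Let $s:=K/(4m+8K)$. We may assume $t^2\le s$, since the bound is trivial otherwise. For $\Lambda_\xi=dP_\xi/dP_0$, a Gaussian integral gives $\int\Lambda_\xi\Lambda_{\xi'}\,dP_0=G(\xi\xi')$, where
$$G(z):=\prod_i(1-z\omega_i^2)^{-1/2}=\sum_lc_lz^l,\qquad c_l\ge0.$$
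As $s\omega_i^2\le1/2$, we have $G(s)\le e^{4ms}\le e^K$. The two mixture densities are at least $1/2$. So $d_H^2$ is at most half their squared distance in $L^2(P_0)$, that is, at most
$$\frac12\sum_{l\ge K}c_l\Big(\int\xi^l\,d(\pi_1-\pi_0)\Big)^2\le2(t^2/s)^KG(s)\le2(et^2/s)^K.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sampling thm} (b)]
Let $p_0=p=1/R$ and $p_1=1/R'\in(p,p+1)$. We hide a rough component between a smaller and a larger one, which absorb its low and its high moments. Choose $\kappa R<h_2<h<h_1<R$ and $K\in\mathbb N$ such that
\begin{equation}\label{K}
K(2h_2-\lambda)>1,\qquad\text{and no even integer $l<K$ equals $p$.}
\end{equation}
If $p$ is not even, this is possible with large $K$, because $\lambda<2R$. If $p$ is even, it is possible with $K=p$, because $\lambda<R$.

Let $\cU_s$ be the uniform distribution on $[-s,s]$, and let $\varphi_l$ be polynomials with $\int u^{l'}\varphi_l(u)\,\cU_1(du)=1_{\{l=l'\}}$ for $0\le l,l'<K$. For $j\ge j_0:=n$, put $t=2^{-hj}$ and $t_i=2^{-h_ij}$, so that $t_1<t<t_2$. Let $s_l=t_1$ for $l<p$ and $s_l=t_2$ for $l>p$. Define
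$$M_0:=t_1^{-p}\cU_{t_1}+t_2^{-p}\cU_{t_2},\qquad M_1:=M_0+t^{-p_1}\cU_t-\sum_{\substack{2\le l<K\\l\text{ even}}}\frac{t^{l-p_1}}{(l+1)s_l^l}\,\varphi_l(\cdot/s_l)\,\cU_{s_l}.$$
These measures have the same moments of orders $1,\dots,K-1$. The density of the $l^{\rm th}$ correction with respect to $s_l^{-p}\cU_{s_l}$ is $O((t/s_l)^{l-p}t^{p-p_1})$. The first factor decays exponentially in $j$. So, if $p_1$ is close enough to $p$, these densities tend to zero, and also $p_1h<ph_1$. For large $n$, it follows that
$$t^{-p_1}\cU_t\le M_1\le2M_0+t^{-p_1}\cU_t.$$
The corrections have total mass zero, so both $M_i$ have mass at most $3t_1^{-p}$. Let $d_j:=\lceil6t_1^{-p}\rceil$, and complete $M_i/d_j$ to a probability measure by an atom at zero. Under hypothesis $i$, we draw all amplitudes independently from these measures. We have $\sum_{j\ge n}d_j2^{-j}\to0$, since $ph_1<1$.

The $p_i$-mass of generation $j$ has mean $2/(p+1)$ for $i=0$ and $1/(p_1+1)+o(1)$ for $i=1$. Its variance is at most $t_2$, which is summable in $j$. With probability tending to one, all these masses thus lie in $[1/(2p+4),2]$. By (P1) and (P2), $x$ then belongs to $\cY_n(1/p_i)$ if $L$ is large. By (P3), Lemma~\ref{Hell lemma}, and \eqref{K}, the squared Hellinger distance of the two mixtures is at most $C\sum_{j\ge n}2^j(m_n2^{-2h_2j})^K\to0$. Now (P4) yields the assertion.
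\end{proof}

For the sharp rate, it is no longer enough to control the masses up to constant factors. We will prescribe them exactly, in every generation and under both hypotheses.

\begin{proof}[Proof of Theorem~\ref{rate thm} (b)]
Let $p_0=p=1/R$ and $p_1=1/(R-c\delta_N(R))=:p+\tau$, with $c\in(0,1]$. Take $n$ from \eqref{n even} if $p$ is even and from \eqref{n general} otherwise, in both cases with $q=p$, and let $m=N2^{-n}$. Then $\tau\asymp c2^{-bn}$. The integer $j_0$ will be a large constant. Unless stated otherwise, the constants in Steps 1--3 depend on neither $j_0$ nor $c$, once $N$ is large.

\emph{Step 1: the required masses.} For $j\ge j_0$, let
$$\alpha_j:=\max\big\{\kappa j,\ \kappa n-2(\kappa n+j_0-j)^+\big\},\qquad w_j:=2^{-\tau R\alpha_{j\wedge n}}.$$
The sequence $(\alpha_j)$ has increments in $[0,2]$. It equals $\kappa n$ for $\kappa n+j_0\le j\le n$ and $\kappa j$ for $j\ge n$. Moreover,
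\begin{equation}\label{space}
2^{\alpha_j-j}\le2^{-(1-\kappa)j}+2^{-j_0-|j-\kappa n-j_0|}.
\end{equation}
Define $\mu_{0,j}$ and $\mu_{1,j}$ recursively, using $u_0\equiv1$, by
$$\sum_{j'=j_0}^ju_{j-j'}(p_0)\mu_{0,j'}=1,\qquad\sum_{j'=j_0}^ju_{j-j'}(p_1)\mu_{1,j'}=w_j.$$
By induction, $\mu_{0,j}\in[3/4,1]$. We have $1\le w_{j-l}/w_j\le\min\{2,1+C\tau l\}$. The ratios $\mu_{1,j}/w_j$ solve the first recursion with $u_l(p_0)$ replaced by $u_l(p_1)w_{j-l}/w_j$, and so they lie in $[1/2,1]$. By \eqref{u}, the two sequences of coefficients have $\ell_1$-distance $O(\tau)$. The differences $E_j:=|\mu_{1,j}/w_j-\mu_{0,j}|$ thus satisfy $E_j\le C\tau+\frac14\max_{j'<j}E_{j'}$. Therefore,
\begin{equation}\label{masses}
\mu_{1,j}=w_j\,\mu_{0,j}\,(1+O(\tau))\qquad\text{uniformly in $j$.}
\end{equation}

Under hypothesis $i$, we will give generation $j$ the $p_i$-mass $\mu_{i,j}$ exactly. By (P2), we then have $V_j(p_0)=1$ or $V_j(p_1)=w_j$, respectively, for all $j\ge j_0$. Now $w_n\to1$, $w_j=w_n$ for $j\ge\kappa n+j_0$, and for smaller $j$,
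$$|w_j-w_n|\le2\tau(\kappa n+j_0-j)\le C2^{-bn}2^{\beta(\kappa n+j_0-j)}=C2^{\beta j_0}2^{-\beta j}.$$
So \eqref{class} will hold under both hypotheses if $L\ge C2^{\beta j_0}$.

\emph{Step 2: visible and invisible generations.} Suppose that
\begin{equation}\label{carrier}
\mu\in[1/2,1]\qquad\text{and}\qquad\mu'=\mu\,2^{-\tau R\alpha_j}(1+O(\tau)).
\end{equation}
We claim that there is one vector with $p_0$-mass $\mu$ and $p_1$-mass $\mu'$ that has $O(2^{\alpha_j})$ entries, each of size $O(2^{-R\alpha_j})$. Indeed, $D$ equal entries with $p_0$-mass $\mu$ have $p_1$-mass $\mu(\mu/D)^{\tau R}$. This equals $\mu'$ for a real number $D\asymp2^{\alpha_j}$, and $D\ge1$ if $j_0$ is large. Start from $\lfloor D\rfloor$ equal entries and one zero. Increase the last entry until all are equal, rescaling so as to keep the $p_0$-mass fixed. The intermediate value theorem gives the claim.

For $j\le n$, we apply this to $(\mu_{0,j},\mu_{1,j})$, as \eqref{masses} permits, and use the same amplitudes under both hypotheses. For $j\ge J$, we use under hypothesis $i$ exactly $\lceil2^{\kappa j}\rceil$ equal amplitudes with $p_i$-mass $\mu_{i,j}$.

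\emph{Step 3: the generations $n<j<J$.} Here the H\"older condition forces the common amplitudes to shrink. They then fall short of the required $p_1$-mass by about
$$g_j:=\mu_{0,j}\big(2^{-\tau R\kappa n}-2^{-\tau R\kappa j}\big)\asymp\tau(j-n),$$
and we will hide this amount in the noise. Let $K=p$ if $p$ is even and $K=J$ otherwise. Let $E$ be the distance in $C[-1,1]$ from $|u|^p$ to the polynomials of degree less than $K$. By Bernstein's theorem \cite{Ber}, $K^pE$ has a positive limit as $K\uparrow\infty$ if $p$ is not even. So in both cases $K^{-p}/C\le E\le1$. The Hahn--Banach theorem yields a signed measure of total variation one that annihilates these polynomials and integrates $|u|^p$ to $E$. Adding an atom of mass $1/2$ at zero to its negative and positive parts gives probability measures $\pi_0$ and $\pi_1$. They have equal moments of order less than $K$, and $\int|u|^p\,d(\pi_1-\pi_0)=E$. For a small $\eta>0$, put
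\begin{gather*}
D_j:=\lfloor2^{n+\kappa(j-n)-j_0}\rfloor,\qquad t_j:=\Big(\frac{g_j}{ED_j}\Big)^R,\qquad\bar z_j:=N^\eta t_j,\\
\nu_{i,j}:=D_j\Big(\bar z_j^{p_i}+t_j^{p_i}\int|u|^{p_i}\,d\pi_i\Big).
\end{gather*}
Since $\tau$ decays like a power of $N$, we can fix $\eta$ so that $D_j\bar z_j^p=N^{\eta p}g_j/E\le N^{-\eta}$. Then $\nu_{i,j}\le2N^{-\eta}$. Replacing $p_1$ by $p_0$ in $\nu_{1,j}$ changes it by at most $2\tau D_j\bar z_j^p|\log\bar z_j|=o(\tau)$. Hence $\nu_{1,j}-\nu_{0,j}=g_j+o(\tau)$. Together with \eqref{masses} and $J\nu_{0,j}\to0$, this gives
$$\mu_{1,j}-\nu_{1,j}=\mu_{0,j}2^{-\tau R\kappa j}-\nu_{0,j}+O(\tau)=(\mu_{0,j}-\nu_{0,j})\,2^{-\tau R\alpha_j}(1+O(\tau)).$$
So the pair $(\mu_{0,j}-\nu_{0,j},\mu_{1,j}-\nu_{1,j})$ satisfies \eqref{carrier}. Under hypothesis $i$, generation $j$ now consists of three groups of amplitudes:
\begin{itemize}
\item the vector obtained from Step 2 for this pair, which does not depend on $i$;
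\item $D_j$ amplitudes $t_j\zeta_{j,k}$, where all $\zeta_{j,k}$ are independent with law $\pi_i$;
\item $D_j$ amplitudes equal to the number $z_j>0$ with $D_jz_j^{p_i}+\sum_k|t_j\zeta_{j,k}|^{p_i}=\nu_{i,j}$.
\end{itemize}
The total $p_i$-mass is $\mu_{i,j}$ for every realization. The difference $z_j^{p_i}-\bar z_j^{p_i}$ is an average of $D_j$ independent centered variables bounded by $t_j^{p_i}$. So $z_j$ is well defined, $z_j/\bar z_j\to1$ uniformly, and
\begin{equation}\label{corrector}
\bE(z_j-\bar z_j)^2\le C\bar z_j^{2-2p_i}t_j^{2p_i}/D_j\le CN^{-2\eta(p-1)}t_j^2/D_j.
\end{equation}

Since $\alpha_j\ge\kappa j$ and $\bar z_j\le D_j^{-R}\le2^{-\kappa Rj}$, all amplitudes of any generation $j\ge j_0$ are at most $C2^{-\kappa j/p_i}$. By \eqref{space} and the choice of $D_j$, the bumps have total length at most $C2^{-(1-\kappa)j_0}$. We now fix $j_0$ so large that \eqref{path} is defined and (P1) applies. Then, under hypothesis $i$, every realization belongs to $\cX(1/p_i)$, provided that $L$ exceeds a constant $L_0$.

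\emph{Step 4: the distance of the mixtures.} From now on, constants may depend on $j_0$, but still not on $c$. Let us first replace each $z_j$ by $\bar z_j$. By (P3), the two mixtures of the $\bQ_x$ are then product measures that differ only in the bumps of the second group. By Lemma~\ref{Hell lemma}, their squared Hellinger distance is at most
\begin{equation}\label{total}
2\sum_{n<j<J}D_j\big(12e\,mt_j^2/K\big)^K.
\end{equation}
Note that $g_j/D_j\le C\tau2^{-n}$. If $p$ is not even, then \eqref{n general} gives
$$mt_j^2/K\le CmK(\tau2^{-n})^{2R}\le Cc^{2R}.$$
For small $c$, \eqref{total} is thus at most $2N4^{-J}\to0$. If $p$ is even, then by \eqref{n even} it is at most
$$Cm^p\sum_jg_j^2/D_j\le Cm^p\tau^22^{-n}\le Cc^2.$$
In both cases, $mt_j^2\le CJ$.

Finally, given the $\zeta_{j,k}$, the replacement of $z_j$ by $\bar z_j$ causes a Kullback--Leibler divergence of at most $C\sum_jmD_j(z_j-\bar z_j)^2$. By \eqref{corrector}, its expectation is $O(J^2N^{-2\eta(p-1)})$. By Pinsker's inequality and convexity, the replacement changes each mixture by $o(1)$ in total variation. The original mixtures therefore have distance at most $Cc+o(1)$. Choosing $c$ small and applying (P4) completes the proof.
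\end{proof}

If we take $n=J-1$ and $p_1=1/(R-N^{-b})$ in this construction, there are no generations with $n<j<J$. We obtain two deterministic trajectories with the same amplitudes in all generations $j<J$. By (P3), this proves the second assertion of Proposition~\ref{IV prop}.

\subsection{Proof of Propositions~\ref{rough prop}, \ref{fbm prop}, and~\ref{plug prop}}

\begin{proof}[Proof of Proposition~\ref{rough prop}]
Let $\gamma$ be a H\"older exponent of $x$, and let $f_{n,k}$ be the average of $x$ over $I_{n,k}$ minus $x(k2^{-n})$. Telescoping gives $f_{n,k}=\sum_{j\ge n}a_{j,2^{j-n}k}$. The terms with $j>n/\gamma$ add up to $O(2^{-n})$. Hence
$$\|f_n\|_p\le\sum_{n\le j\le n/\gamma}\|a_j\|_p+C\le2^{o(n)}.$$
The same holds for right endpoints, so the vector $\Delta_nx$ of dyadic increments satisfies $\|\Delta_nx\|_p\le2^{o(n)}$.

For $j<n$, the coefficients $a_{j,k}$ depend only on the averages $x(i2^{-n})+f_{n,i}$. The contribution of the first summand is bounded by the sum of the absolute increments in $I_{j,k}$. That of the second is bounded by the mean of $|f_{n,i}|$ over $I_{j,k}$. Thus,
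$$\|a_j\|_p\le2^{n-j}\|\Delta_nx\|_p+2^{-(n-j)/p}\|f_n\|_p.$$
Taking $j=\lfloor(1-\eta)n\rfloor$ gives $\|\Delta_nx\|_p\ge2^{-\eta n+o(n)}$ for every $\eta\in(0,1)$. So $n^{-1}\log\langle x\rangle_n^{(p)}\to0$. As $\|\Delta_nx\|_\infty=O(2^{-\gamma n})$, the analogue of \eqref{basic} for increments yields the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{fbm prop}]
The paths of $X$ are H\"older continuous of every order $H-\eta$, so only \eqref{class} needs a proof. Let $p=1/H$. The centered Gaussian sequence $G_{n,k}:=2^{nH}a_{n,k}(W^H)$ is stationary in $k$, with covariances that do not depend on $n$. These are $O(k^{2H-2})$, and they vanish at nonzero lags if $H=1/2$. So the covariance matrices have bounded spectral norms. For a standard Gaussian vector $\Gamma$, one has $\|\Phi(\Gamma)-\bE\Phi(\Gamma)\|_{L^s}\le C_s\|\,|\nabla\Phi(\Gamma)|\,\|_{L^s}$; see \cite{Pis}. With $c_H:=\bE|G_{0,0}|^p$, the sum of $|G_{n,k}|^p-c_H$ over any $M$ indices therefore has $L^s$-norm $O(\sqrt M)$ for every $s$. By the Borel--Cantelli lemma, these sums are almost surely $O(2^{\eta n}\sqrt M)$, uniformly over dyadic blocks of indices.

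Let $f:=|g'(X)|^p$. Taylor's formula gives $2^{nH}a_{n,k}=g'(X_{k2^{-n}})G_{n,k}+O(2^{-(H-2\eta)n})$, and $G_{n,k}=O(2^{\eta n})$. Hence
$$V_n(p)=c_H\int_0^1f(t)\,dt+2^{-n}\sum_kf(k2^{-n})\big(|G_{n,k}|^p-c_H\big)+O(2^{-(H-C\eta)n}).$$
Write $f(k2^{-n})$ as the telescoping sum of the step approximations of $f$ in generations $i\le n$. The $i^{\rm th}$ term is $O(2^{-(H-\eta)i})$ and constant on $2^i$ blocks of $2^{n-i}$ indices. So the middle term above is at most $C\sum_{i\le n}2^{\eta n-(H-\eta)i-(n-i)/2}=O(2^{-(H-3\eta)n})$. If $g$ is affine, only the term $i=0$ and the error $O(2^{-(1-H-C\eta)n})$ from the Lipschitz part remain. Both are $O(2^{-(1/2-C\eta)n})$. Since $\eta>0$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{plug prop}]
We show that $\|\wt a_n-a_n\|_q\to0$ almost surely whenever $q\ge1$ and $q\lambda>2$. For this purpose, we may assume by localization that $\sigma$ is bounded, and by Girsanov's theorem that $\log S$ is a martingale. Then the $r_i^2-v_i$ are martingale differences with $L^s$-norms $O(1/N)$. Burkholder's inequality gives
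\begin{equation}\label{BDG}
\bE|\wt a_{n,k}-a_{n,k}|^s\le C_s(N2^{-n})^{-s/2}\qquad\text{for all $s\ge1$.}
\end{equation}
So $\bE\|\wt a_n-a_n\|_q^q\le C2^nm_n^{-q/2}$ is summable, which proves the claim. Since $\lambda>2R$, it applies to all $q$ near $p$. By \eqref{basic}, $\|a_n\|_q$ tends to zero for $q>p$ and to infinity for $q<p$. The same is thus true for $\|\wt a_n\|_q$ when $q$ is near $p$. As this norm is nonincreasing in $q$, the assertion follows.
\end{proof}

\end{document}
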